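\documentclass[12pt]{amsart}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}

\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\NP}{\mathrm{NP}}

\title[An elementary proof of a sandwich theorem]{An elementary proof of a sandwich theorem for Promise Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Promise Constraint Satisfaction Problem over structures $\A,\B$ is tractable whenever there are homomorphisms $\A\to\C\to\B$ for some $\C$ with tractable $\CSP$. Deng, El Sai, Manders, Mayr, Nakkirt and Sparks found Boolean $\A,\B$ for which such a $\C$ exists with $3$ elements but, unless $\mathrm{P}=\NP$, not with fewer. Their lower bound rests on Schaefer's Dichotomy Theorem. We replace it by a short, explicit reduction from $3$-SAT that uses no classification theorem and no polymorphism of arity above $2$. The hardness part of Schaefer's Theorem then follows in one paragraph.
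\end{abstract}

\maketitle

\section{Introduction}

Fix a finite relational structure $\A$ of finite type. Its Constraint Satisfaction Problem is the following.
\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{$\CSP(\A)$}\\
Input: & a finite structure $\X$ with the type of $\A$\\
Output: & whether $\X$ maps homomorphically to $\A$
\end{tabular}
\end{center}
The promise version $\PCSP(\A,\B)$, studied by Brakensiek and Guruswami~\cite{BG}, involves a second structure $\B$ with $\A\to\B$. Inputs that map to $\A$ must be accepted, and inputs that do not map to $\B$ must be rejected.

A structure $\C$ with $\A\to\C\to\B$ is said to be \emph{sandwiched} by $\A$ and $\B$. Any algorithm for $\CSP(\C)$ then solves $\PCSP(\A,\B)$ as well, which raises the question:
\begin{quote}
How many elements does a sandwiched structure with tractable $\CSP$ need?
\end{quote}
Assume $\mathrm{P}\neq\NP$. Barto~\cite{Ba} showed that infinitely many may be needed, even if $\A,\B$ are Boolean (have two elements). Deng, El Sai, Manders, Mayr, Nakkirt and Sparks~\cite[Theorem 2.1]{DEMMNS} gave a Boolean pair for which the answer is $3$. Kazda, Mayr and Zhuk~\cite[Theorem 3.1]{KMZ} later realized every prime.

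Both of these finite lower bounds are short deductions from a general hardness theorem. In~\cite{DEMMNS} it is Schaefer's Dichotomy Theorem~\cite{Sc}. The argument in~\cite{KMZ}, which also applies to the example of~\cite{DEMMNS}, uses the theorem of Barto and Kozik on cyclic polymorphisms~\cite{BK}. Streamlined proofs of Schaefer's Theorem are given by Chen~\cite[Sections 3--5]{Ch} and Bodirsky~\cite[Section 6.6]{Bo}. They combine the Galois connection between operations and relations with an analysis of Boolean operations of arbitrary arity.

In Section~\ref{sec:main} we prove the theorem of Deng et al.\ assuming only that $3$-SAT is $\NP$-complete~\cite{Co}. The idea is that the square of any Boolean structure sandwiched by their pair is a four-element gadget for negation. With negation available, the six-ary relation of the example becomes a ternary relation between 1-in-3 and not-all-equal, and four constraints simulate a clause. Neither the Galois connection nor a classification of operations is needed, and majority and minority operations never appear in the proof.

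In Section~\ref{sec:schaefer} we deduce the hardness part of Schaefer's Theorem from this one example. So the citation in~\cite{DEMMNS} carries essentially the whole difficulty of the lower bound, and our argument replaces the proof in~\cite{DEMMNS} together with the proof of the result cited there.

Our tools are classical. Powers of a structure serve as gadgets in the proof of the Galois connection~\cite{Ge} and are known as indicator problems~\cite{JCG}. Expressing negation first, and aiming at 1-in-3 or not-all-equal, goes back to Schaefer~\cite{Sc}. Simulating a constant by one global variable is standard (see~\cite[Lemma 5.2]{Ch}). The 1-in-3 relation extended by its negated coordinates also plays a central role in~\cite{JLNZ}. Our contribution is the short route through these ideas.

\section{Affine and Boolean sandwiches} \label{sec:main}

The power $\D^k$ of a structure $\D$ has domain $D^k$ and relations defined coordinatewise. A homomorphism $\D^k\to\D$ is a \emph{polymorphism} of $\D$. Equivalently, it is a $k$-ary operation under which all relations of $\D$ are closed. Projections are always polymorphisms. An operation $p$ is \emph{idempotent} if $p(x,\dots,x)=x$ for all $x$. A structure on an abelian group is \emph{affine} if it has the polymorphism $x-y+z$. Over the integers modulo $3$, the $\CSP$ of an affine structure is solved by Gaussian elimination. We write $\bar x$ for the negation of a bit or a literal $x$.

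\begin{theorem}[Deng et al.~\cite{DEMMNS}] \label{thm:main}
Define $\A=(\{0,1\},R^\A)$, $\B=(\{0,1\},R^\B)$ and $\C=(\{0,1,2\},R^\C)$ by
\begin{align*}
R^\A &:= \{100011,\ 010101,\ 001110\},\\
R^\B &:= \{0,1\}^6\setminus\{aaabbb \ :\ a,b\in\{0,1\}\},\\
R^\C &:= \text{the closure of } R^\A \text{ under } x-y+z \bmod 3.
\end{align*}
\begin{enumerate}
\item \label{it:upper}
$\C$ is affine, and $\A\xrightarrow{\mathrm{id}}\C\xrightarrow{g}\B$ are homomorphisms, where $g(1)=1$ and $g(0)=g(2)=0$.
\item \label{it:lower}
If $\A\to\D\to\B$ and $|D|\leq 2$, then $\CSP(\D)$ is $\NP$-complete. In particular it is not tractable unless $\mathrm{P}=\NP$.
\end{enumerate}
\end{theorem}

\begin{proof}
In~\eqref{it:upper} only the claim on $g$ needs an argument. As observed in~\cite{DEMMNS}, the equations
\[ x_1+x_2+x_3=1, \qquad x_{i+3}=1-x_i \quad (i=1,2,3) \]
hold modulo $3$ on $R^\C$: they hold on $R^\A$ and are preserved by $x-y+z$. The pair $(g(x),g(1-x))$ equals $01,10,00$ for $x=0,1,2$, so it determines $x$. Hence if $g$ sent a tuple of $R^\C$ to $aaabbb$, we would have $x_1=x_2=x_3$ and $1=3x_1=0$ modulo $3$, which is absurd.

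For~\eqref{it:lower}, membership in $\NP$ is clear. Since $\D\to\B$, no tuple in $R^\D$ has the form $aaabbb$. In particular none is constant, so the homomorphism $\A\to\D$ is a bijection. After renaming elements, $D=\{0,1\}$ and $R^\A\subseteq R^\D$. Then
\[ T := \{ xyz \ :\ xyz\bar x\bar y\bar z\in R^\D \} \]
satisfies
\begin{equation} \label{eq:T}
100,\ 010,\ 001\in T \quad\text{and}\quad 000,\ 111\notin T.
\end{equation}
Let $T$-SAT be the satisfiability problem for conjunctions of constraints $T(x,y,z)$ on \emph{literals} $x,y,z$. We reduce $T$-SAT to $\CSP(\D)$, and $3$-SAT to $T$-SAT.

\smallskip
{\bf Negation.} Every homomorphism $p\colon\D^2\to\D$ satisfies
\begin{equation} \label{eq:neg}
p(0,1)\neq p(1,0).
\end{equation}
Indeed, $e(x):=p(x,x)$ preserves $R^\D$, so it is not constant, and $e\circ e=\mathrm{id}$. If~\eqref{eq:neg} failed, the polymorphism $e\circ p$ would be idempotent and commutative, hence equal to $\wedge$ or $\vee$. This is impossible because the meet and the join of the three tuples in $R^\A$ are constant.

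Given an instance of $T$-SAT, take a separate copy of $\D^2$ for each variable $v$, and name its elements $(0,1)$ and $(1,0)$ by $v$ and $\bar v$. For each constraint $T(x,y,z)$ add the tuple $(x,y,z,\bar x,\bar y,\bar z)$ to the relation. Call the result $\X$. By~\eqref{eq:neg}, a homomorphism $\X\to\D$ gives opposite values to $v$ and $\bar v$, so it yields a solution of the instance. Conversely, a solution extends to a homomorphism: on the copy for $v$ use the first projection if $v=0$ and the second if $v=1$.

\smallskip
{\bf Clauses.} Given an instance of $3$-SAT, replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
\begin{equation} \label{eq:clause}
T(s_1,s_2,s_3)\wedge T(s_1,\bar\ell_1,w_1)\wedge T(s_2,\bar\ell_2,w_2)\wedge T(s_3,\bar\ell_3,w_3).
\end{equation}
Here $s_1,s_2,s_3$ are new variables for each clause, and the $w_i$ are chosen as follows.
\begin{itemize}
\item If $T$ omits one of $110,101,011$, let every $w_i$ be a new variable that occurs nowhere else. We may assume $110\notin T$, since permuting the coordinates of $T$ affects neither~\eqref{eq:T} nor the complexity of $T$-SAT.
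\item Otherwise $T=\{0,1\}^3\setminus\{000,111\}$. Let all $w_i$ in all clauses be one new variable $w$. Negating all variables preserves solutions, so we may restrict attention to assignments with $w=1$.
\end{itemize}
In the first case $\exists w\, T(x,y,w)$, and in the second case $T(x,y,1)$, holds exactly if $(x,y)\neq(1,1)$. Either way, the last three constraints of~\eqref{eq:clause} say precisely that $s_i$ implies $\ell_i$ for each $i$. By~\eqref{eq:T}, the first constraint forces some $s_i$ to be $1$ and allows any single one of them to be the only $1$. So an assignment to the original variables extends to a solution of the new instance iff it satisfies every clause.

Both reductions take polynomial time, which proves~\eqref{it:lower}.
\end{proof}

A reader who grants the $\NP$-hardness of 1-in-3-SAT and Not-All-Equal-$3$-SAT~\cite{Sc} can replace the last step by one sentence: by~\eqref{eq:T}, the formula $T(x,y,z)\wedge T(y,z,x)\wedge T(z,x,y)$ defines either 1-in-3 or not-all-equal.

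Our reduction depends on $\D$, and it has to unless $\mathrm{P}=\NP$. A single reduction of $3$-SAT to both $\CSP(\A)$ and $\CSP(\B)$ would also be one to $\CSP(\C)$.

\section{Sandwiches and Schaefer's Theorem} \label{sec:schaefer}

We now recover the result on which the original proof of Theorem~\ref{thm:main} relies. Following~\cite{KMZ}, we read the tuples of $R^\A$ as value tables of projections.

\begin{corollary}[Schaefer~\cite{Sc}]
Let $\E$ be a structure of finite type on $\{0,1\}$ such that none of the constants $0,1$ and none of $\wedge$, $\vee$, majority and minority is a polymorphism of $\E$. Then $\CSP(\E)$ is $\NP$-complete.
\end{corollary}

\begin{proof}
Let $c_1,\dots,c_6$ be the elements $100,010,001,011,101,110$ of $\E^3$, and let $\D$ be the structure on $\{0,1\}$ with
\[ R^\D := \{ (t(c_1),\dots,t(c_6)) \ :\ t\colon\E^3\to\E \text{ a homomorphism} \}. \]
The three projections show $R^\A\subseteq R^\D$. Suppose some $t$ yields a tuple of the form $aaabbb$. The polymorphism $e(x):=t(x,x,x)$ is not constant, so after replacing $t$ by $e\circ t$ we may assume that $t$ is idempotent. For $ab=00,11,01,10$, the operation $t$ is then $x\wedge y\wedge z$, $x\vee y\vee z$, majority or minority, respectively. Each contradicts the hypothesis (in the first two cases consider $t(x,y,y)$). Thus $R^\D\subseteq R^\B$, and $\CSP(\D)$ is $\NP$-hard by Theorem~\ref{thm:main}. Finally, given an instance $\X$ of $\CSP(\D)$, replace each $(x_1,\dots,x_6)\in R^\X$ by a new copy of $\E^3$ with $c_i$ glued to $x_i$ for all $i$. By the definition of $R^\D$, the result maps to $\E$ iff $\X$ maps to $\D$. So $\CSP(\E)$, which lies in $\NP$, is $\NP$-hard.
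\end{proof}

\section{Summary}

One gadget for negation and one for clauses show that every Boolean structure sandwiched by the pair of Deng et al.\ has an $\NP$-complete $\CSP$. The argument is specific to two elements, where the only idempotent commutative binary operations are $\wedge$ and $\vee$. It does not give the bounds for larger primes, so we ask:

\begin{problem}
Can the lower bound in~\cite[Theorem 3.1]{KMZ} be proved for all primes by a direct reduction from $3$-SAT, without the theorem of Barto and Kozik?
\end{problem}

\end{document}
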